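\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\begin{document}

\title{Algebraic construction of $\Htwo$-matrix preconditioners
  with energy-relative error control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

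\begin{abstract}
Truncation algorithms for $\Htwo$-matrices control the error relative to the
norm of a matrix or of its blocks. A preconditioner has to be accurate in the
energy norm. The usual way to bridge this gap is to tie the tolerance to the
condition number, and then the ranks grow and linear complexity is lost.

We present a randomized algorithm that controls the energy norm directly. It
applies to symmetric positive definite $\Htwo$-matrices $A$ on quasi-uniform
point sets that admit, on every scale, a stable two-level splitting by local
operators with a coarse space of low local rank. The splitting only has to
exist: the algorithm receives neither a near-kernel nor element matrices nor
coarse spaces. In exact arithmetic it finds an $\Htwo$-matrix $C$ with
$\|I-CA\|_A\leq\epsilon$ that can be stored and applied at cost $\cO(n)$,
with a constant depending on $\epsilon$ and on the parameters of the
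assumptions, but not on the condition number. The setup takes $n$ times a
polylogarithm of $n$ and the condition number. For sums of local semidefinite
element matrices, the splitting assumption is also necessary up to
logarithmic factors. If such a matrix has any spectrally equivalent
$\Htwo$-matrix preconditioner of low rank, a preconditioner can therefore be
found in almost linear time.
\end{abstract}

\section{Introduction}

$\Htwo$-matrices \cite{HAKHSA00,BO10} represent non-local operators with $n$
degrees of freedom and local rank $k$ by $\cO(nk)$ coefficients. A main
reason for developing arithmetic operations for them is the prospect of a
black-box preconditioner of optimal complexity: given a matrix $A$ and the
positions of its unknowns, we would like to obtain an approximate inverse
that is as good, and asymptotically as cheap, as a multigrid method designed
for the problem at hand.

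B\"orm \cite{BO24,BO23} has shown how to multiply $\Htwo$-matrices with a
prescribed relative error in every block, starting from an exact
representation of the product. Inverses and factorizations are named in
\cite{BO24} as the next goal. For these, the choice of the error measure
becomes an obstacle of its own. A symmetric approximate inverse $C$ of a
positive definite matrix $A$ should satisfy
\begin{equation}\label{eq:goal}
  (1-\epsilon)A^{-1}\leq C\leq(1+\epsilon)A^{-1},
\end{equation}
and a fixed block-relative accuracy does not imply this
\emph{energy-relative} estimate. In the experiments of \cite{BORE14}, for
instance, the tolerance is reduced as the condition number grows.

The approximation theory for elliptic solution operators
\cite{BEHA03,BO10a}, for which improved local estimates have recently been
obtained \cite{HAMAPE26}, gives ranks that are polylogarithmic in the
tolerance. Used for preconditioning, it leads to a cost of $n$ times a power
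of $\log n$ per application. Logarithmic factors also appear in the sparse
factorizations of \cite{SCSUOW21} and in the spectrally equivalent
hierarchical matrices of \cite{BEBOBR16}, which preserve vectors that are
known in advance to be important.

\emph{Algebraic multigrid} and \emph{domain decomposition} methods approach
the same goal from the other side. The convergence theory of smoothed
aggregation \cite{VABRMA01} assumes that the near-kernel is given. Adaptive
variants \cite{BRETAL04} search for it with test vectors, but without a
comparable guarantee. Spectral coarse spaces \cite{SPETAL14} yield robust
two-level methods from element matrices, while the bounds for their
multilevel versions depend on the number of levels \cite{BAETAL23}.
Approximate inverses of linear size are available for block diagonally
dominant matrices \cite{KYETAL16}, a class that does not contain general
discretizations of Maxwell's equations or of integral equations.

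In this article, we obtain (\ref{eq:goal}) with $\cO(n)$ storage by an
algebraic procedure of almost linear complexity (Theorem~\ref{th:main}). We
require a positive definite $\Htwo$-matrix, sparse or dense, on a
quasi-uniform geometry, and the existence of a \emph{local splitting}. This
is the stability assumption of two-level overlapping Schwarz methods
\cite{TOWI05}, with the additional requirement that the decomposition is
performed by local operators. No relation between the splittings on
different scales is assumed, and they are not known to the algorithm. We are
not aware of an earlier algebraic construction with guaranteed convergence
and guaranteed linear cost in this generality. For sparse finite element
matrices we also prove a converse (Theorem~\ref{th:converse}): the existence
of any $\Htwo$-matrix preconditioner implies the existence of a local
splitting, with ranks that are larger by a polylogarithm of the condition
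number.

The next section fixes the notation and states the main result.
Section~\ref{se:filters} constructs very accurate intermediate operators of
polylogarithmic rank. Section~\ref{se:splitting} replaces the unknown
splitting by a computable one. Section~\ref{se:adaptive} chooses small bases
for all clusters of a level simultaneously, which is the step that removes
the logarithms, and assembles the preconditioner. The final sections contain
the converse and examples.

\section{\texorpdfstring{$\Htwo$-matrices}{H2-matrices} and local splittings}

Let $\Idx$ be a set of $n\geq2$ indices with positions
$x_i\in[0,2^L)^d$. Distances between indices are the distances of their
positions in the maximum norm. For $X\subseteq\Idx$, we write $X^{+\rho}$
for the set of indices at distance at most $\rho$ from $X$, $\bbbr^X$ for
the space of vectors supported in $X$, and $\one_X$ for the coordinate
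projection onto this space.

The \emph{clusters} on level $\ell\in\{0,\ldots,L\}$ are the non-empty sets
of indices belonging to the half-open dyadic cubes of side length
$h=2^\ell$. They form the set $\ct_\ell$, so levels are counted from the
leaves. For $t\in\ct_\ell$, the set $\omega_t$ contains the indices in the
cube of $t$ and its $3^d-1$ neighbours. We have
$t^{+h}\subseteq\omega_t\subseteq t^{+2h}$, and the diameter of $\omega_t$
is less than $3h$. By \emph{quasi-uniformity} we mean that
\begin{equation}\label{eq:geometry}
  |t|\leq k\quad\text{for all } t\in\ct_0,\qquad
  |\ct_\ell|\leq C_0\,2^{-\ell}n\quad\text{for all }\ell.
\end{equation}
This covers quasi-uniform meshes on curves, surfaces and domains, and it
implies $L=\cO(\log n)$.

As in variable-order methods \cite{SA00}, we allow ranks to grow slowly
towards the root. We fix an integer $\alpha\geq0$ and let
$k_\ell:=k(\ell+1)^\alpha$. Constants hidden by $\cO$ and $\lesssim$ depend
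only on $d$, $\alpha$ and $C_0$.

\begin{definition}[$\Htwo$-matrix]
A symmetric matrix $A\in\bbbr^{\Idx\times\Idx}$ is an \emph{$\Htwo$-matrix}
with ranks $(k_\ell)$ if
$\rank A|_{t\times(\Idx\setminus\omega_t)}\leq k_\ell$ holds for all $\ell$
and all $t\in\ct_\ell$.
\end{definition}

The ranges of these submatrices are nested, and we obtain the usual
representation \cite{BO10} by nearfield, coupling and transfer matrices. It
includes a \emph{cluster basis} $V_t\in\bbbr^{t\times k_\ell}$ whose range
contains that of $A|_{t\times(\Idx\setminus\omega_t)}$. We assume that $A$
is given in this form.

\subsection{Local splittings}

From now on, $A$ is a positive definite $\Htwo$-matrix with ranks
$(k_\ell)$, and $\theta$ is an upper bound for its spectral condition
number. We use the energy norms $\|u\|_A=\|A^{1/2}u\|_2$ and
$\|X\|_A=\|A^{1/2}XA^{-1/2}\|_2$, and $X^*$ is the transpose of $X$. For a
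symmetric matrix $C$, (\ref{eq:goal}) is equivalent to
$\|I-CA\|_A\leq\epsilon$.

The \emph{radius} $\rad(X)$ of a matrix is the largest distance between the
row and column index of a non-zero entry. Its \emph{local rank} on level
$\ell$ is
\[
  \rk_\ell(X):=\max\{\rank(\one_tX)\ :\ t\in\ct_\ell\}.
\]

\begin{definition}[Local splitting]\label{de:splitting}
$A$ has a \emph{local splitting} with ranks $(k_\ell)$ and constant
$\kappa\geq1$ if for every level $\ell$ there are matrices
$(D_t)_{t\in\ct_\ell}$, with $D_t$ vanishing outside of
$\omega_t\times\omega_t$, and a matrix $N$ such that
\[
  I=N+\sum_{t\in\ct_\ell}D_t,\qquad
  \rk_\ell(N)\leq k_\ell,\qquad
  \sum_{t\in\ct_\ell}\|D_tu\|_A^2\leq\kappa\|u\|_A^2
  \quad\text{for all } u\in\bbbr^\Idx.
\]
\end{definition}

In the simplest case, $N$ is a quasi-interpolation operator, and $D_t$
subtracts a local mean value and multiplies by a cut-off function. The
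definition also admits decompositions that are not given by cut-off
functions, cf.\ Section~\ref{se:examples}.

We call a quantity \emph{moderate} if it is bounded by a polynomial in $k$,
$\kappa$, $1/\epsilon$ and $\log(n\theta)$ that depends only on $d$,
$\alpha$ and $C_0$, and we write $\tO(n)$ for $n$ times a moderate quantity.
We count operations in exact real arithmetic. As usual, a singular value or
symmetric eigenvalue decomposition of dimension $m$ is charged $\cO(m^3)$
operations. Drawing a Gaussian random number is one operation.

\begin{theorem}[Energy-relative approximation]\label{th:main}
Assume (\ref{eq:geometry}). Let $A$ be a positive definite $\Htwo$-matrix
with ranks $(k_\ell)$ that has a local splitting with ranks $(k_\ell)$ and
constant $\kappa$. Let $\epsilon\in(0,1)$ and
$\pi:=\kappa^{d+1}\epsilon^{-2}$.

There is a randomized algorithm that receives only $A$, the positions, and
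the parameters $k,\alpha,\kappa,\theta,\epsilon$, takes $\tO(n)$ operations,
and with probability at least $1-1/n$ returns a symmetric matrix $C$ with
the following properties:
\begin{enumerate}
  \item $\|I-CA\|_A\leq\epsilon$,
  \item $C$ is stored in $\cO(nk^2\pi^d)$ coefficients and can be multiplied
    by a vector in $\cO(nk^2\pi^d)$ operations,
  \item $C$ is an $\Htwo$-matrix with ranks
    $\cO(k_\ell(\ell+1)^{4d}\pi^d)$.
\end{enumerate}
\end{theorem}

The assumptions of this theorem are in force until the end of
Section~\ref{se:adaptive}.

\subsection{Products}

The following observation is a basis-free form of the semi-uniform structure
of products used in \cite{BO24}. It involves no norms. This is essential for
us, since many of the low-rank terms below are very large in the energy norm
and have to be carried along exactly.

\begin{lemma}[Products]\label{le:products}
The local rank is subadditive, and with $h=2^\ell$ we have
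\begin{gather*}
  \rad(XY)\leq\rad(X)+\rad(Y),\qquad \rk_\ell(XY)\leq\rk_\ell(X),\\
  \rk_\ell(YX)\lesssim(1+\rad(Y)/h)^d\rk_\ell(X).
\end{gather*}
\end{lemma}
\begin{proof}
Only the last estimate needs an argument. For $\rho=\rad(Y)$ we have
$\one_tYX=\one_tY\one_{t^{+\rho}}X$, and $t^{+\rho}$ meets
$\cO((1+\rho/h)^d)$ clusters.
\end{proof}

\begin{remark}[Patch form]\label{re:patch}
A matrix is in \emph{patch form} on level $\ell$ if it is given as
$\sum_{t\in\ct_\ell}\Phi_tF_t^*$, where $\Phi_t$ and $F_t$ have a moderate
number of columns, all supported in $t^{+\rho h}$ with a moderate $\rho$.
Due to $\sum_t|t^{+\rho h}|\lesssim(1+\rho)^dn$, it can be stored and
applied at cost $\tO(n)$. Multiplying it from the left by another matrix in
patch form also takes $\tO(n)$ operations: we update every $\Phi_t$, so that
the number of columns is unchanged and $\rho$ grows additively. Thin QR
factorizations provide the singular value decompositions of all block rows
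at the same cost. Finally, a submatrix of $A$ belonging to two clusters of
the same level can be applied at a moderate cost per index, so the Gram
matrices $\Phi_t^*A\Phi_t$ are available in $\tO(n)$ operations as well.
\end{remark}

\section{Local filters}\label{se:filters}

The natural tools on the scale $h$ would be exact solvers on subdomains of
diameter $h$. These are too expensive, and our assumption says nothing about
Dirichlet problems on subdomains. We use the following substitute.

\begin{definition}[Filter]
A \emph{filter} on level $\ell$ with \emph{defect} $\delta$ is a pair of
matrices $(G,R)$ with
\[
  \|G\|_A\leq1,\qquad \|I-RA-G\|_A\leq\delta,\qquad
  \rad(G),\ \rad(R),\ \rad(RA)\leq h=2^\ell,
\]
where $G$ is in patch form on level $\ell$, and $R$ and $R^*$ can be applied
in $\tO(n)$ operations.
\end{definition}

\subsection{Smoothing}

Let $(G,R)$ be a filter on level $\ell$ and let $c:=10^{d+2}+d+3$. For
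$t\in\ct_\ell$ we define
\[
  \cV_t:=G\,\bbbr^{t^{+ch}},\qquad
  \cV_t^\circ:=\{v\in\cV_t\ :\ V_s^*v|_s=0\text{ for all } s\in\ct_\ell\}.
\]
The space $\cV_t$ has moderate dimension, and its elements are supported in
$t^{+(c+1)h}$. This set meets $\cO(1)$ clusters, so $\cV_t^\circ$ has
codimension $\cO(k_\ell)$ in $\cV_t$. Let $U_t$ be an $A$-orthonormal basis
of $\cV_t^\circ$, and let $P_t:=U_tU_t^*A$ be the $A$-orthogonal projection
onto this space. We note that
\begin{equation}\label{eq:codim}
  \rank((I-P_t)X)\lesssim k_\ell
  \quad\text{if the range of $X$ is contained in }\cV_t.
\end{equation}
For $v\in\cV_t^\circ$, the vector $Av$ is supported in $t^{+(c+3)h}$.
Therefore $\sum_tP_t$ has radius $\cO(h)$, and its patch form can be
computed in $\tO(n)$ operations. Moreover, there is a constant $\nu$ such
that every $\cV_t^\circ$ is $A$-orthogonal to all but at most $\nu$ of the
spaces $\cV_s^\circ$. This implies
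\begin{equation}\label{eq:overlap}
  \Bigl\|\sum_ty_t\Bigr\|_A^2\leq\nu\sum_t\|y_t\|_A^2
  \qquad\text{for all } y_t\in\cV_t^\circ.
\end{equation}
We use a polynomial smoother, as in smoothed aggregation \cite{VABRMA01}.

\begin{lemma}[Smoothing]\label{le:smoothing}
Let $p\geq1$ be a moderate integer, $\bar P:=\nu^{-1}\sum_tP_t$ and
$E:=(I-\bar P)^p$. We have $\|E\|_A\leq1$ and $E=I-R_EA$, where $E$ and
$R_E$ have radius $\cO(ph)$. These matrices and their transposes can be
applied in $\tO(n)$ operations, and
\[
  \Bigl\|E\sum_ty_t\Bigr\|_A^2\leq\frac{\nu}{2p}\sum_t\|y_t\|_A^2
  \qquad\text{for all } y_t\in\cV_t^\circ.
\]
\end{lemma}
\begin{proof}
Let $\Psi$ map $(y_t)_t$ to $\sum_ty_t$, and let $\Psi'$ be its adjoint with
respect to the energy inner products. Then $\Psi\Psi'=\nu\bar P$. By
(\ref{eq:overlap}), $\bar P$ is $A$-self-adjoint with spectrum in $[0,1]$.
The squared norm of $E\Psi$ is
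\[
  \|\nu E\bar PE\|_A
  \leq\nu\max_{\lambda\in[0,1]}\lambda(1-\lambda)^{2p}\leq\frac{\nu}{2p}.
\]
The other claims follow with
$R_E:=\nu^{-1}\sum_{j<p}(I-\bar P)^j\sum_tU_tU_t^*$.
\end{proof}

\subsection{Construction of filters}

The local splitting implies that $EG$ is a strict contraction up to a term
of low local rank. In a high power of $EG$, only a term of low local rank
survives, and it can be found without knowing the splitting.

\begin{lemma}[Filters]\label{le:filters}
Let $\delta\in(0,1/2]$ be such that $1/\delta$ is moderate. In $\tO(n)$
operations we can deterministically construct filters with defect $\delta$
on all levels, and a symmetric matrix $\widetilde C$ that can be applied in
$\tO(n)$ operations and satisfies
\begin{equation}\label{eq:ctilde}
  (1-\delta^2)A^{-1}\leq\widetilde C\leq A^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $p:=\lceil2\nu\kappa\rceil$. We choose an integer $m\geq2$ with
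$m\lesssim\log^2(n\theta/\delta)$ such that $\eta:=\sqrt n\,\theta\,2^{-m}$
satisfies $2\eta m^L\leq\delta$. This is possible due to $L=\cO(\log n)$.
On level $0$, the pair $(I,0)$ is a filter with defect zero.

Let $(G,R)$ be a filter on level $\ell$ with defect $\delta'$, and let $E$
be the smoother of Lemma~\ref{le:smoothing}. For the analysis, we write
\[
  EG=Y+EJ,\qquad Y:=E\sum_tP_tGD_t,\qquad J:=GN+\sum_t(I-P_t)GD_t.
\]
Lemma~\ref{le:smoothing} gives $\|Y\|_A^2\leq\nu\kappa/(2p)\leq1/4$, and we
have $\rad(Y)\lesssim ph$. The range of $GD_t$ lies in $\cV_t$, so
(\ref{eq:codim}) and Lemma~\ref{le:products} give
$\rk_\ell(J)\lesssim k_\ell$. For $T:=(EG)^m$, the matrix
\[
  T-Y^m=\sum_{j<m}Y^jEJ(EG)^{m-1-j}
\]
therefore has local rank at most $r$, with $r\lesssim m(mp)^dk_L$. This
bound does not depend on the rank of $G$.

We compute $T$ in patch form and replace every block row $\one_tT$,
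$t\in\ct_\ell$, by its truncated singular value decomposition of rank $r$.
The error in each block row is at most $\|Y^m\|_2\leq\sqrt\theta\,2^{-m}$.
The result $\widetilde T$ hence satisfies $\|T-\widetilde T\|_A\leq\eta$,
and $\rad(\widetilde T)\leq\rad(T)+h$. We let
\[
  G':=\frac{\widetilde T}{1+\eta},\qquad
  R':=\sum_{j<m}(EG)^j(R_E+ER).
\]
Then $\|G'\|_A\leq1$ and $\|G'-T\|_A\leq2\eta$. Due to
\[
  I-T=\sum_{j<m}(EG)^j(I-EG),\qquad
  I-EG=(R_E+ER)A+E(I-RA-G),
\]
the pair $(G',R')$ has defect $m\delta'+2\eta$. Applying $R'$ or its
transpose takes one application of $R$ or $R^*$ and $\tO(n)$ further
operations. The radii of $G'$, $R'$ and $R'A$ are at most $2^bh$, where
$b\geq1$ is an integer independent of $\ell$ with $2^b\lesssim mp$.

We use $(I,0)$ on the levels below $b$, and we perform the above step for
$\ell=0,b,2b,\ldots$ as long as $\ell+b\leq L$, using $(G',R')$ on the levels
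$\ell+b,\ldots,\ell+2b-1$. On these levels, $G'$ has a patch form with at
most $2^{2bd}r$ columns per cluster, so all bounds are uniform. There are at
most $L$ steps, and all defects are bounded by $2\eta m^L\leq\delta$.

Finally, let $(G,R)$ be the filter on level $L$. The range of $G$ has
moderate dimension. With an $A$-orthonormal basis $U$ of this range and
$\widetilde R:=UU^*+(I-UU^*A)R$, we find
\[
  I-\widetilde RA=(I-UU^*A)(I-RA-G),\qquad
  \|I-\widetilde RA\|_A\leq\delta.
\]
Every matrix $X$ satisfies
\begin{equation}\label{eq:symmetrize}
  A^{-1}=(X+X^*-XAX^*)+(I-XA)A^{-1}(I-XA)^*,
\end{equation}
so (\ref{eq:ctilde}) holds for
$\widetilde C:=\widetilde R+\widetilde R^*-\widetilde RA\widetilde R^*$.
\end{proof}

We now have a solver of almost linear complexity. It will only be used
during the setup.

\section{A computable splitting}\label{se:splitting}

To compress a filter in the energy norm, we have to cut it into local
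pieces. Cutting with $\one_X$ is unstable. The unknown matrices $D_t$
provide a stable cut, and up to low rank the two cuts differ only near the
boundary of $X$. If we remove all contributions from this boundary layer by
an $A$-orthogonal projection, we no longer need to know the stable cut.

The projections are only affordable if the boundary layers consist of small
separated parts. We therefore cut first around the vertices of a coarse
grid, then around its edges, and so on, as in the standard proof that
$\bbbr^d$ has asymptotic dimension at most $d$.

\begin{lemma}[Computable splitting]\label{le:splitting}
Let $(G,R)$ be a filter on level $\ell$. In $\tO(n)$ operations we can
compute a patch form
\[
  G^{d+1}=\sum_{t\in\ct_\ell}Z_t,
\]
where the range of $Z_t$ lies in $\cV_t$, its non-zero columns have indices
within distance $\cO(h)$ of $t$, and $\|Z_t\|_A\leq(n\theta)^{\cO(1)}$.
There exist matrices $Z_t'$ with
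\[
  \rank(Z_t-Z_t')\lesssim k_\ell,\qquad
  \sum_t\|Z_t'u\|_A^2\lesssim\kappa^{d+1}\|u\|_A^2
  \quad\text{for all } u\in\bbbr^\Idx.
\]
\end{lemma}
\begin{proof}
\emph{Geometry.}
Let $w_i:=10^{d+1-i}h$ for $i\in\{-1,\ldots,d\}$. Let $\cS_i(w)$ be the set
of indices whose position has at least $d-i$ coordinates within distance $w$
of $w_{-1}\mathbb{Z}$. We have $\cS_{-1}(w)=\emptyset$, $\cS_d(w)=\Idx$ and
$\cS_i(w)^{+\rho}\subseteq\cS_i(w+\rho)$. For $i\in\{0,\ldots,d\}$ let
\[
  X^{(i)}:=\cS_i(2w_i)\setminus\cS_{i-1}(w_{i-1}).
\]
An index in this set has exactly $d-i$ coordinates within distance $2w_i$ of
$w_{-1}\mathbb{Z}$, and the others are at a distance greater than $w_{i-1}$.
It thus belongs to a unique $i$-dimensional face $f$ of the grid with
spacing $w_{-1}$. This splits $X^{(i)}$ into sets $X_f$ of diameter at most
$w_{-1}$, any two of which have distance at least $6w_i\geq60h$. We discard
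empty sets, choose a cluster $t(f)\in\ct_\ell$ that meets $X_f$, and let
\[
  O_f:=X_f^{+3h},\qquad \Gamma_f:=O_f\setminus\cS_i(2w_i-3h).
\]
Different faces of the same dimension have different clusters $t(f)$, and
our choice of $c$ ensures $O_f^{+dh}\subseteq t(f)^{+ch}$.

\emph{Algorithm.}
Let $\Pi_f$ be the $A$-orthogonal projection onto $G\,\bbbr^{\Gamma_f}$.
Starting with $T_0:=I$, we compute for $i=0,\ldots,d$ and all faces $f$ of
dimension $i$
\[
  Y_f:=(I-\Pi_f)G\one_{X_f}T_i,\qquad
  T_{i+1}:=GT_i-\sum_{\dim f=i}Y_f.
\]
We claim that
\begin{equation}\label{eq:vanishing}
  \text{the rows of $T_i$ with indices in $\cS_{i-1}(w_{i-1})$ vanish.}
\end{equation}
This is trivial for $i=0$. If it holds for $i$, the rows of
$(I-\one_{X^{(i)}})T_i$ vanish on $\cS_i(2w_i)$. Every column of
\[
  T_{i+1}=G(I-\one_{X^{(i)}})T_i+\sum_{\dim f=i}\Pi_fG\one_{X_f}T_i
\]
is then the image under $G$ of a vector vanishing on $\cS_i(2w_i-3h)$. Due
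to $\rad(G)\leq h$, it vanishes on $\cS_i(2w_i-4h)\supseteq\cS_i(w_i)$,
which completes the induction.

In particular we have $T_{d+1}=0$, so the matrices
\[
  Z_t:=\sum_{f\,:\,t(f)=t}G^{d-\dim f}Y_f
\]
add up to $G^{d+1}$. The range of $Y_f$ lies in $G\,\bbbr^{O_f}$, and hence
that of $Z_t$ lies in $\cV_t$. By induction, $\rad(T_i)\lesssim h$, and
$\|\one_X\|_A\leq\sqrt\theta$ gives
$\|T_{i+1}\|_A\leq(1+n\sqrt\theta)\|T_i\|_A$ and the bound for $\|Z_t\|_A$.
The projection $\Pi_f$ is only applied to $G\one_{X_f}$, which requires a
local Gram matrix. The complexity bound follows from Remark~\ref{re:patch}.

\emph{Stability.}
We prove by induction that
\begin{equation}\label{eq:bounded}
  T_i=T_i'+J_i\qquad\text{with}\quad
  \|T_i'\|_A^2\lesssim\kappa^i,\quad \rk_\ell(J_i)\lesssim k_\ell,
\end{equation}
starting with $T_0'=I$. For a face $f$ of dimension $i$, let $D_f$ be the
sum of all $D_t$ with $\omega_t\cap X_f\neq\emptyset$. It vanishes outside
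of $O_f\times O_f$. It has $\cO(1)$ terms, and every $D_t$ occurs for at
most one face of dimension $i$, so
\begin{equation}\label{eq:faces}
  \sum_{\dim f=i}\|D_fv\|_A^2\lesssim\kappa\|v\|_A^2
  \qquad\text{for all } v\in\bbbr^\Idx.
\end{equation}
Let $j\in O_f\setminus\Gamma_f$, and let $t$ be a cluster for which the
$j$-th row of $D_tT_i$ is not zero. Then $j\in\omega_t$, and by
(\ref{eq:vanishing}) the set $\omega_t$ contains an index
$j'\notin\cS_{i-1}(w_{i-1})$. Since $j'$ is within distance $3h$ of $j$, it
lies in $\cS_i(2w_i)$, hence in $X^{(i)}$. It is within distance $6h$ of
$X_f$, hence in $X_f$. So $D_t$ is one of the terms of $D_f$, and the $j$-th
rows of $D_fT_i$ and $(I-N)T_i$ coincide. In the same way, the $j$-th row of
$T_i$ can only be non-zero if $j\in X_f$. We conclude that
\[
  \one_{X_f}T_i-D_fT_i-\one_{O_f}NT_i
\]
has non-zero rows only in $\Gamma_f$. This matrix is annihilated by
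$(I-\Pi_f)G$, and we obtain
\[
  Y_f=(I-\Pi_f)G\bigl(D_fT_i'+D_f\one_{O_f}J_i+\one_{O_f}NT_i\bigr).
\]
The last two terms in the bracket have rank $\cO(k_\ell)$, since $O_f$ meets
$\cO(1)$ clusters. Together with (\ref{eq:codim}), this shows that
\[
  Y_f':=P_{t(f)}(I-\Pi_f)GD_fT_i'
\]
satisfies $\rank(Y_f-Y_f')\lesssim k_\ell$. The first three factors are
contractions in the energy norm, so (\ref{eq:faces}) gives
$\sum_{\dim f=i}\|Y_f'u\|_A^2\lesssim\kappa^{i+1}\|u\|_A^2$. We let
\[
  T_{i+1}':=GT_i'-\sum_{\dim f=i}Y_f',\qquad
  J_{i+1}:=GJ_i-\sum_{\dim f=i}(Y_f-Y_f').
\]
The norm bound in (\ref{eq:bounded}) follows from (\ref{eq:overlap}). The
rank bound follows from Lemma~\ref{le:products} and the fact that the range
of $Y_f-Y_f'$ lies in $\cV_{t(f)}$.

To finish the proof, we define $Z_t'$ like $Z_t$, with $Y_f'$ in place of
$Y_f$. Each of these sums has at most $d+1$ terms.
\end{proof}

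\section{Adaptive bases}\label{se:adaptive}

We know that $(Z_t)_t$ becomes stable once $\cO(k_\ell)$ directions have
been removed from the range of every $Z_t$. These directions will form our
coarse space. Separate singular value decompositions do not suffice to find
them, since the errors of different clusters can add up coherently, and
guarding against this by a smaller tolerance would bring back a dependence
on $n$. We have to treat all clusters together.

\subsection{Simultaneous truncation}

By a \emph{block projection of corank $r$} we mean a block-diagonal
orthogonal projection whose blocks have null spaces of dimension at most
$r$. The following algorithm repeatedly generates test vectors that the
current choice handles badly, in the spirit of adaptive multigrid methods
\cite{BRETAL04}. The use of Schatten norms to measure its progress is
borrowed from robust statistics \cite{JALITI20}.

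\begin{lemma}[Simultaneous truncation]\label{le:deflation}
Let $M$ be a positive semidefinite matrix with $b$ diagonal blocks of
dimension at most $K$. Let numbers $r\in\mathbb{N}$, $\gamma>0$,
$\beta\geq1$ and $\zeta\in(0,1/2]$ be given. Assume that
$\|M\|_2\leq\beta\gamma$ and that there exists a block projection $X_\star$
of corank $r$ with $\|X_\star MX_\star\|_2\leq\gamma$.

With probability at least $1-\zeta$ we can find a block projection $X$ of
corank $3r$ with $\|XMX\|_2\leq16\gamma$. The number of matrix-vector
multiplications with $M$ and the number of other operations per block are
polynomial in $K$ and $\log(b\beta/\zeta)$.
\end{lemma}
\begin{proof}
We may assume $\gamma=1$. Whenever the matrix under consideration is zero,
we can use the identity, so we ignore this case. Let $q$ be the smallest
even integer with $q\geq\max\{2,\log_2(bK)\}$. We denote the Schatten
$q$-norm by $|\cdot|_q$ and the trace inner product by
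$\langle\cdot,\cdot\rangle$. We have $\|H\|_2\leq|H|_q\leq2\|H\|_2$. For a
block-diagonal matrix $X$, let $H(X):=M^{1/2}XM^{1/2}$. If $X$ is an
orthogonal projection, then $\|H(X)\|_2=\|XMX\|_2$.

\emph{Test vectors.}
Let $X$ be block-diagonal and positive definite, and let $H=H(X)$. Let
$\tau(X)$ be the block-diagonal part of $M(XM)^{q-1}/|H|_q^{q-1}$, so that
\[
  \langle\tau(X),X'\rangle=\tr(H^{q-1}H(X'))/|H|_q^{q-1}
\]
holds for all block-diagonal $X'$. H\"older's inequality gives
$\tr H^{q-1}\leq(bK)^{1/q}|H|_q^{q-1}$, and therefore
$\langle\tau(X),X_\star\rangle\leq2$.

If $g$ is a standard Gaussian vector, then $(MX)^{q/2}X^{-1/2}g$ has the
covariance matrix $M(XM)^{q-1}$. The empirical covariance of
$\cO(K+\log(1/\zeta'))$ samples of a centered Gaussian vector of dimension
at most $K$ lies between $4/5$ and $6/5$ times its covariance with
probability at least $1-\zeta'$ \cite[Theorem~4.6.1]{VE18}. Applied to all
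blocks, this also approximates $|H|_q^q=\langle M(XM)^{q-1},X\rangle$ within
the same factors. After scaling, we obtain a block-diagonal matrix
$\tilde\tau(X)$ with $\tau(X)\leq\tilde\tau(X)\leq3\tau(X)$, and hence
\begin{equation}\label{eq:price}
  \langle\tilde\tau(X),X_\star\rangle\leq6.
\end{equation}
We use fresh samples for each evaluation and choose $\zeta'$ by a union
bound over all blocks and all evaluations below.

\emph{First phase.}
Let $m:=\lceil q\log_2(2\beta)\rceil$. Starting with $T=0$, we perform $m$
updates
\[
  T\gets T+\frac{b}{12m}\,\tilde\tau\bigl((I+T)^{-1}\bigr).
\]
Let $X$ and $X'$ be the values of $(I+T)^{-1}$ before and after one update,
with corresponding matrices $H\geq H'$. We have
$\frac{b}{12m}\tau(X)\leq(X')^{-1}$, so
$\langle\tau(X),X'\rangle\leq12mK$. If $v$ is a unit eigenvector of $H'$ for
the eigenvalue $\lambda$, Jensen's inequality gives
$v^*H^{q-1}v\geq(v^*Hv)^{q-1}\geq\lambda^{q-1}$. This implies
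\[
  |H'|_q^q\leq\tr(H^{q-1}H')\leq12mK\,|H|_q^{q-1}.
\]
So $|H|_q^q$ never increases, and it is at least halved as long as
$|H|_q\geq24mK$. It starts at no more than $(2\beta)^q\leq2^m$, and we end
with $|H|_q\leq24mK$.

By (\ref{eq:price}), the final matrix satisfies
$\langle T,X_\star\rangle\leq b/2$. For at least half of the blocks we have
$\langle T_t,X_{\star,t}\rangle\leq1$, and by the min-max principle these
blocks $T_t$ have at most $r$ eigenvalues greater than one. For every block
with the latter property, let $\bar X_t$ be the spectral projection of $T_t$
for the interval $[0,1]$. Since $\bar X_t\leq2(I+T_t)^{-1}$, these
projections, extended by zero, satisfy $\|H(\bar X)\|_2\leq48mK$.

We repeat the procedure for the principal submatrix of $M$ belonging to the
remaining blocks, with the same $q$ and $m$ and with $b$ in the update
replaced by the number of these blocks. After at most $1+\log_2b$ rounds,
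all blocks have been treated. The sum $\bar X$ of the results is a block
projection of corank $r$ with
\[
  \|H(\bar X)\|_2\leq w:=48mK(1+\log_2b).
\]

\emph{Second phase.}
We replace $M$ by its compression to the range of $\bar X$. Now
$\|M\|_2\leq w$, and the assumption on $X_\star$ remains true if we
intersect its range with that of $\bar X$. We let $S_0:=I$ and
$S_{j+1}:=S_j+X_j$, where $X_j$ removes the $r$ leading eigenvectors in
every block of $\tilde\tau(S_j)$, or the entire block if it is smaller. This
choice minimizes $\langle\tilde\tau(S_j),X_j\rangle$ among block projections
of corank $r$, so (\ref{eq:price}) gives
$\langle\tau(S_j),X_j\rangle\leq6$.

By \cite{BACALI94}, we have
$|H+Y|_q^2+|H-Y|_q^2\leq2|H|_q^2+2(q-1)|Y|_q^2$ for all matrices $H$ and
$Y$. The function $s\mapsto|H+sY|_q^2-(q-1)s^2|Y|_q^2$ is therefore concave
and lies below its tangent at zero. For $a_j:=|H(S_j)|_q$ this means
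\[
  a_{j+1}^2
  \leq a_j^2+2a_j\langle\tau(S_j),X_j\rangle+(q-1)|H(X_j)|_q^2
  \leq a_j^2+12a_j+4qw^2.
\]
With $a_0\leq2w$, an induction yields $a_j\leq7j+2qw^2$. After
$J:=\lceil2qw^2\rceil$ steps, the average $\widehat X:=J^{-1}\sum_{j<J}X_j$
satisfies $\|H(\widehat X)\|_2\leq8$. Its blocks have eigenvalues in $[0,1]$
and $\tr(I-\widehat X_t)\leq r$, so at most $2r$ eigenvalues per block are
less than $1/2$. The spectral projection $X$ for the other eigenvalues
satisfies $X\leq2\widehat X$, and thus $\|H(X)\|_2\leq16$. In the original
space, it has corank $3r$.
\end{proof}

\subsection{Recompression of filters}

We can afford smaller tolerances on coarser levels, since these have few
clusters. We let
\[
  \epsilon_\ell:=\frac{\epsilon}{20(\ell+1)^2},\qquad
  \delta:=\frac{\epsilon_L}{2(d+1)},\qquad
  \pi_\ell:=(\ell+1)^4\pi,
\]
and we apply Lemma~\ref{le:filters} with this value of $\delta$.

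\begin{lemma}[Recompression]\label{le:recompression}
For every level $\ell$ we can construct, in $\tO(n)$ operations and with
probability at least $1-1/(n(L+1))$, matrices $Q_\ell=\Phi_\ell F_\ell^*$
and $R_\ell$ with
\[
  \|Q_\ell\|_A\leq1+\epsilon_\ell,\qquad
  \|I-R_\ell A-Q_\ell\|_A\leq\epsilon_\ell.
\]
The matrices $\Phi_\ell$ and $F_\ell$ have $\cO(k_\ell)$ columns for each
$t\in\ct_\ell$, supported within distance $\cO(\pi_\ell2^\ell)$ of $t$. The
matrices $R_\ell$ and $R_\ell A$ have radius $\cO(\pi_\ell2^\ell)$, and
$R_\ell$ and $R_\ell^*$ can be applied in $\tO(n)$ operations.
\end{lemma}
\begin{proof}
Let $(G,R)$ be the filter on level $\ell$, with the matrices $Z_t$ and
$Z_t'$ of Lemma~\ref{le:splitting}. We stack the matrices $U_t^*AZ_t$ on top
of each other to form $Z$, and we let $M:=Z\widetilde CZ^*$. The blocks of
$M$ have moderate dimension, $\|M\|_2\leq(n\theta)^{\cO(1)}$, and $M$ can be
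applied in $\tO(n)$ operations.

Let $X_{\star,t}$ be the orthogonal projection whose null space is the range
of $U_t^*A(Z_t-Z_t')$. This defines a block projection of corank
$r\lesssim k_\ell$ with
\[
  \|X_\star Zu\|_2^2\leq\sum_t\|Z_t'u\|_A^2\leq\gamma\|u\|_A^2,
\]
where $\gamma$ is a fixed multiple of $\kappa^{d+1}$. Since
$\widetilde C\leq A^{-1}$, we have $\|X_\star MX_\star\|_2\leq\gamma$.
Lemma~\ref{le:deflation} yields a block projection $X$ of corank $3r$, and
due to $A^{-1}\leq2\widetilde C$ the matrices $W_t:=U_tX_tU_t^*AZ_t$ satisfy
\[
  \sum_t\|W_tu\|_A^2=\|XZu\|_2^2\leq32\gamma\|u\|_A^2.
\]
The matrix $U_tX_tU_t^*A$ projects onto a subspace of $\cV_t$ of codimension
$\cO(k_\ell)$, so $Z_t-W_t$ has rank $\cO(k_\ell)$. Let $E$ be the smoother
of degree $p:=\lceil64\nu\gamma/\epsilon_\ell^2\rceil\lesssim\pi_\ell$, and
define
\[
  Q_\ell:=E\sum_t(Z_t-W_t),\qquad
  R_\ell:=R_E+E\sum_{j=0}^dG^jR.
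\]
We obtain $\Phi_\ell$ and $F_\ell$ by factorizing every $Z_t-W_t$ and
applying $E$ to the left factor. Lemma~\ref{le:smoothing} gives
\[
  \|EG^{d+1}-Q_\ell\|_A=\Bigl\|E\sum_tW_t\Bigr\|_A
  \leq\sqrt{16\nu\gamma/p}\leq\epsilon_\ell/2,
\]
which implies the bound for $\|Q_\ell\|_A$. The second estimate follows
since
\[
  I-R_\ell A-EG^{d+1}=E\sum_{j=0}^dG^j(I-RA-G)
\]
has energy norm at most $(d+1)\delta\leq\epsilon_\ell/2$. The bounds for the
radii follow from Lemma~\ref{le:products}.
\end{proof}

\subsection{Error control and complexity}

All levels have been compressed independently, and the ranges of the
matrices $Q_\ell$ are not nested. The ranges of the products
$Q_0\cdots Q_\ell$ are. We use these products in a telescoping
representation, a form that also appears in normwise recovery algorithms for
$\Htwo$-matrices \cite{YE26}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
With probability at least $1-1/n$, Lemma~\ref{le:recompression} succeeds on
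all levels. We let $S_\ell:=R_\ell+R_\ell^*-R_\ell AR_\ell^*$, a matrix of
radius $\cO(\pi_\ell2^\ell)$, and define
\[
  C^{(L+1)}:=\widetilde C,\qquad
  C^{(\ell)}:=S_\ell+Q_\ell C^{(\ell+1)}Q_\ell^*,\qquad C:=C^{(0)}.
\]

\emph{Error.}
With $Y:=I-R_\ell A$, the identity (\ref{eq:symmetrize}) gives
\[
  A^{-1}-C^{(\ell)}
  =(YA^{-1}Y^*-Q_\ell A^{-1}Q_\ell^*)
   +Q_\ell(A^{-1}-C^{(\ell+1)})Q_\ell^*.
\]
For $e_\ell:=\|A^{1/2}(A^{-1}-C^{(\ell)})A^{1/2}\|_2$ we obtain
\[
  e_\ell\leq\epsilon_\ell(2+3\epsilon_\ell)+(1+\epsilon_\ell)^2e_{\ell+1}
  \leq3\epsilon_\ell+(1+\epsilon_\ell)^2e_{\ell+1},\qquad
  e_{L+1}\leq\delta^2.
\]
Since $\sum_\ell\epsilon_\ell\leq\epsilon/12$, we have
$\prod_\ell(1+\epsilon_\ell)^2\leq2$ and
$\|I-CA\|_A=e_0\leq2(\epsilon/4+\delta^2)\leq\epsilon$.

\emph{Complexity.}
The matrices $\widehat C_\ell:=F_\ell^*C^{(\ell+1)}F_\ell$ satisfy
\begin{gather*}
  C=S_0+\Phi_0\widehat C_0\Phi_0^*,\qquad
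  \widehat C_L=F_L^*\widetilde CF_L,\\
  \widehat C_\ell=F_\ell^*S_{\ell+1}F_\ell
   +(F_\ell^*\Phi_{\ell+1})\,\widehat C_{\ell+1}\,(F_\ell^*\Phi_{\ell+1})^*
  \qquad\text{for }\ell<L.
\end{gather*}
We store only $S_0$, $\Phi_0$, $\widehat C_L$, the coupling matrices
$F_\ell^*S_{\ell+1}F_\ell$ and the transfer matrices
$F_\ell^*\Phi_{\ell+1}$. The first two have $\cO(nk\pi^d)$ non-zero entries.
Those belonging to level $\ell$ have $\cO(|\ct_\ell|k_\ell^2\pi_\ell^d)$
non-zero entries. By (\ref{eq:geometry}), the total is bounded by a multiple
of
\[
  nk^2\pi^d\sum_{\ell\geq0}2^{-\ell}(\ell+1)^{2\alpha+4d}
  \lesssim nk^2\pi^d.
\]
A multiplication with $C$ uses each of these entries at most twice.

To compute $F_\ell^*S_{\ell+1}F_\ell$, we divide the columns of $F_\ell$ into
$\cO(k_\ell\pi_\ell^d)$ groups such that, by the bounds on supports and
radii, the images under $S_{\ell+1}$ of the columns in one group lie in
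known disjoint sets. One multiplication with $S_{\ell+1}$ per group then
yields $S_{\ell+1}F_\ell$. We treat $S_0$ in the same way and apply
$\widetilde C$ to the $\cO(k_L)$ columns of $F_L$. What remains are inner
products of local vectors, so the setup takes $\tO(n)$ operations.

\emph{Ranks.}
With $S_{L+1}:=\widetilde C$ we have
\[
  C=\sum_{\ell=0}^{L+1}Q_0\cdots Q_{\ell-1}S_\ell Q_{\ell-1}^*\cdots Q_0^*.
\]
For $\ell\leq L$, the $\ell$-th term has radius at most $c'\pi_\ell2^\ell$
with a constant $c'\geq2$. Let $t\in\ct_j$, and let $\ell\leq j$ be the
smallest level with $c'\pi_\ell2^\ell>2^j$. If $\ell=0$, then
$|t|\leq k2^{jd}\lesssim k\pi^d$, and there is nothing to prove. Otherwise,
the terms before the $\ell$-th vanish on $t\times(\Idx\setminus\omega_t)$,
and all others have the left factor $Q_0\cdots Q_{\ell-2}\Phi_{\ell-1}$. The
columns of this factor are supported within distance $\cO(2^j)$ of their
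clusters, so the number of columns that meet $t$ is
$\cO(k_\ell2^{(j-\ell)d})=\cO(k_j\pi_j^d)$.
\end{proof}

\section{Necessity of local splittings}

We now show that Definition~\ref{de:splitting} is not much stronger than the
conclusion of Theorem~\ref{th:main}. We say that $A$ is \emph{assembled from
elements} if it is a sum of positive semidefinite matrices, each supported
on a set of indices of diameter at most one. Equivalently, $A=K^*K$, where
the support of every row of $K$ has diameter at most one.

\begin{theorem}[Converse]\label{th:converse}
Assume (\ref{eq:geometry}), and let $A$ be positive definite and assembled
from elements. If there is an $\Htwo$-matrix $B$ with ranks $(k_\ell)$ and
$\kappa^{-1}A^{-1}\leq B\leq A^{-1}$, then $A$ has a local splitting with
constant $4$ and ranks $\cO(m^{d+1}k_\ell)$, where
$m:=\lceil\kappa\ln(2\theta)\rceil$.
\end{theorem}
\begin{proof}
Let $h=2^\ell$. If $h<32m$, all clusters have $\cO(km^d)$ indices, and we
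take $D_t=0$. Otherwise, we choose a level $\ell'$ with
$h/(32m)<2^{\ell'}\leq h/(16m)$. Let $B_0$ consist of the entries of $B$ in
the blocks $s\times\omega_s$, $s\in\ct_{\ell'}$. It is symmetric, with
$\rad(B_0)\leq2^{\ell'+1}$ and $\rk_\ell(B-B_0)\lesssim m^dk_\ell$. We
consider the symmetric matrices
\[
  \widetilde B:=\sum_{j<m}(I-BA)^jB,\qquad
  \widetilde B_0:=\sum_{j<m}(I-B_0A)^jB_0,\qquad
  J:=\widetilde B-\widetilde B_0.
\]
We have $0\leq\widetilde B\leq A^{-1}$,
$\|I-\widetilde BA\|_A\leq1/\theta$ and $\rad(\widetilde B_0)\leq h/4$.
Expanding the powers and replacing $B$ by $B_0$ from left to right gives
$J=\sum_{i<m}(B_0A)^i(B-B_0)X_i$ with suitable matrices $X_i$. By
Lemma~\ref{le:products}, $\rk_\ell(J)\lesssim r:=m^{d+1}k_\ell$.

We assign every non-zero row of $K$ to a cluster $t\in\ct_\ell$ that meets
its support. Among the vectors supported on the rows assigned to $t$, those
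annihilated by $JK^*$ form a subspace. It has codimension $\cO(r)$, since
$J\one_{\omega_t}$ has rank $\cO(r)$ by symmetry. Let $\Pi_t'$ be the
Euclidean orthogonal projection onto it. Likewise, let $\Pi_t''$ be the
Euclidean orthogonal projection onto the vectors in $\bbbr^t$ annihilated by
$J$, so that $\Pi_t''J=0$. We define $D_t:=D_t'+D_t''$ with
\begin{align*}
  D_t'&:=\widetilde BK^*\Pi_t'K=\widetilde B_0K^*\Pi_t'K,\\
  D_t''&:=\Pi_t''(I-\widetilde BA)=\Pi_t''(I-\widetilde B_0A).
\end{align*}
The expressions on the right show that $D_t$ vanishes outside of
$\omega_t\times\omega_t$. They also show that $\sum_tD_t'$ and $\sum_tD_t''$
differ from $\widetilde B_0A$ and $I-\widetilde B_0A$, respectively, by
matrices of local rank $\cO(r)$. Hence $\rk_\ell(I-\sum_tD_t)\lesssim r$.
The expressions in the middle and $\|K\widetilde BK^*\|_2\leq1$ yield
\begin{align*}
  \sum_t\|D_t'u\|_A^2&\leq\sum_t\|\Pi_t'Ku\|_2^2\leq\|u\|_A^2,\\
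  \sum_t\|D_t''u\|_A^2&\leq\|A\|_2\|(I-\widetilde BA)u\|_2^2
   \leq\theta\|(I-\widetilde BA)u\|_A^2\leq\|u\|_A^2.
\end{align*}
This proves stability with the constant $4$.
\end{proof}

\begin{corollary}[Existence implies computability]
Under the assumptions of Theorem~\ref{th:converse}, a matrix $C$ with
$\|I-CA\|_A\leq\epsilon$ can be constructed deterministically and applied in
$\tO(n)$ operations. Neither $B$ nor the element matrices have to be known.
\end{corollary}
\begin{proof}
Due to $\rad(A)\leq1$, $A$ is an $\Htwo$-matrix with ranks zero. We apply
Lemma~\ref{le:filters} with $\delta=\epsilon/2$ to the splitting of
Theorem~\ref{th:converse}, whose ranks are moderate.
\end{proof}

\section{Examples}\label{se:examples}

A local splitting for $A$ is also one for every matrix $A'$ with
$c_1A\leq A'\leq c_2A$, with $\kappa$ multiplied by $c_2/c_1$. The
smoothness of coefficients therefore plays no role. If $Y$ is invertible and
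block-diagonal with respect to the leaves, then $(Y^{-1}D_tY)_t$ is a local
splitting for $Y^*AY$ with the same ranks and the same constant. The
unknowns may thus be scaled arbitrarily, which conceals the near-kernel.

We verify Definition~\ref{de:splitting}, with $\alpha=0$ and with $k$ and
$\kappa$ depending only on $d$, for two families on the grid
$\{0,\ldots,2^L-1\}^d$. If $h$ is below a fixed constant, we take $D_t=0$.
Otherwise we use a non-negative partition of unity $(\chi_t)_{t\in\ct_\ell}$
with Lipschitz constants $\cO(1/h)$ and supports in $t^{+h/2}$.

\subsection{Operators of positive and negative order}

Let $\Delta$ be the graph Laplacian of the grid, and let
$A=(\Delta+\mu I)^s$ with $\mu>0$ and $s\in[-1,1]$. We let
$D_tu:=\chi_t(u-\bar u_t)$, where $\bar u_t$ is the mean of $u$ on
$\omega_t$. Both $N$ and $N^*$ have local rank at most $3^d$. By
Poincar\'e's inequality on $\omega_t$ and finite overlap, the maps
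\[
  u\mapsto(D_tu)_t\qquad\text{and}\qquad(v_t)_t\mapsto\sum_tD_tv_t
\]
are bounded for $s=0$ and $s=1$, uniformly in $\mu$ and $h$. By
interpolation, they are bounded for all $s\in[0,1]$. The first map gives the
splitting for $s\geq0$. Transposing the second shows that $(D_t^*)_t$ is a
splitting for $s\leq0$.

Theorem~\ref{th:main} applies to every $\Htwo$-matrix that is spectrally
equivalent to one of these matrices. The case $s=1$ includes diffusion with
rough coefficients of bounded contrast. The cases $s=1/2$ and $s=-1/2$ have
the orders of the hypersingular and the single-layer operator.

\subsection{Operators with a large near-kernel}

Let $\partial$ be the coboundary operator of the cubical grid, and let
$A=\partial^*\partial+\mu I$ act on the cochains of a fixed degree, where
$\mu>0$ is arbitrary. Every cell is positioned at its lowest corner. For
$d=3$ and degree one, this is the curl-curl operator of Maxwell's equations.
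Multiplication by $\chi_t$ is now unstable for small $\mu$, since it does
not preserve the kernel of $\partial$. We use a local chain homotopy
instead.

Let $h'$ be a power of two that is a sufficiently small fixed fraction of
$h$. In one dimension, let $N_1$ be the matrix $N$ of the first example on
the scale $h'$. It reproduces constants, so $I-N_1=H_1\partial$ holds on the
vertices with $\rad(H_1)\lesssim h'$. Since $\partial$ is surjective,
Poincar\'e's inequality gives $\|H_1\|_2\lesssim h'$ and
$\|\partial H_1\|_2\lesssim1$. On the edges, we let $N_1:=I-\partial H_1$.
Then $N_1\partial=\partial N_1$, and $N_1$ has bounded norm and bounded
local rank in both degrees. In $d$ dimensions we use
\[
  N_d:=N_1^{\otimes d},\qquad
  H_d:=\sum_{j=1}^dN_1^{\otimes(j-1)}\otimes H_1\otimes I^{\otimes(d-j)},
\]
with the usual signs for tensor products of complexes, and obtain
$I-N_d=\partial H_d+H_d\partial$ and $\|H_d\|_2\lesssim h'$.

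To control $\partial H_d$, we add a smoothing step. The Hodge Laplacian
$\Delta=\partial\partial^*+\partial^*\partial$ commutes with $\partial$ and
has its spectrum in $[0,4d]$. The polynomial $\psi$ of degree $h'$ with
\[
  \psi(4d\sin^2\varphi)=\frac{\sin((2h'+1)\varphi)}{(2h'+1)\sin\varphi}
\]
satisfies $|\psi(\lambda)|\leq1$, $\sqrt\lambda\,|\psi(\lambda)|\lesssim1/h'$
and $|1-\psi(\lambda)|\lesssim h'\sqrt\lambda$ on this interval. With
$g(\lambda):=(1-\psi(\lambda))/\lambda$, the matrices
\[
  H:=\partial^*g(\Delta)+\psi(\Delta)H_d,\qquad N:=\psi(\Delta)N_d
\]
satisfy $I-N=\partial H+H\partial$, $\rad(H)\leq h/4$ and
$\rk_\ell(N)\lesssim1$. We have $\|H\|_2\lesssim h$, and $\partial H$ and
$N$, and hence $H\partial$, have bounded Euclidean norms. We let
\[
  D_t:=\partial\chi_tH+\chi_tH\partial.
\]
These matrices add up to $I-N$ and vanish outside of
$\omega_t\times\omega_t$. The commutator of $\partial$ and $\chi_t$ is
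supported in $\omega_t\times\omega_t$ and has norm $\cO(1/h)$, so
$\sum_t\|\partial\chi_tHv\|_2^2\lesssim\|v\|_2^2$ holds for all cochains
$v$. Together with $\partial D_t=\partial\chi_tH\partial$, this gives
\[
  \sum_t\|D_tu\|_2^2\lesssim\|u\|_2^2,\qquad
  \sum_t\|\partial D_tu\|_2^2\lesssim\|\partial u\|_2^2,
\]
and the splitting is stable uniformly in $\mu$.

Multigrid methods of optimal complexity for this problem are known
\cite{HI98}, but they are built around the discrete gradient. The algorithm
of Theorem~\ref{th:main} is the same for all of the above examples and is
not told which of them it is solving.

\medskip

In conclusion, the mere existence of local two-level splittings allows us to
find, in almost linear time, a spectrally equivalent $\Htwo$-matrix
preconditioner of linear complexity. The result is asymptotic: the constants
and the exponents of the logarithms in the setup are large, rounding errors
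have not been analyzed, and the algorithm has not been implemented. It
remains open whether the setup can be performed with fewer logarithms,
whether strongly graded meshes can be treated at linear cost, and whether
the dependence on $\theta$ in Theorem~\ref{th:converse} can be removed.

\end{document}
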